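# One Invariant for Symbolic Disintegration

Claude

*Autonomous unpublished manuscript*

## Abstract

The disintegrator of Shan and Ramsey turns a probabilistic program into a term for its posterior, given a real-valued observation. Its correctness proof uses ten laws about four mutually recursive functions, together with assertions that justify exchanging integrals. We prove the same theorem for the same algorithm from one invariant, checked in one pass over the algorithm's equations. The idea is to integrate over the observed value from the start. The value at which the backward mode aims then behaves as an ordinary random choice, so the backward and forward modes share a specification. The assertions are not needed.

We make explicit two conventions without which the theorem is false. Dividing by zero while inverting a product counts as an error. And any measures supplied through free variables are s-finite, in a hereditary sense when measure types are nested.

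**Keywords** disintegration, probabilistic programs, continuations, logical relations

## 1. Introduction

A probabilistic program that returns a pair describes how an observable quantity and a hidden state vary together. To condition on the observable, one can rewrite the program so that the observable is chosen first. Shan and Ramsey (2017) automate this rewriting for the language core Hakaru. Given a term m of type 𝕄(ℝ × β) and a fresh variable t, their *disintegrator* looks for a term M such that

    m ≡ do {t ← lebesgue; p ← M; return (t, p)}.                      (1)

Their main theorem says that (1) holds whenever the disintegrator produces an output and the right-hand side denotes a measure rather than an error. To detect errors, the disintegrator leaves assertions in its output about the integrals it has exchanged.

The disintegrator is a lazy partial evaluator in continuation-passing style. Two of its functions run forward, producing values, and two run backward, forcing terms to take given values. The original proof gives each function its own specification. It also needs four associativity laws, to move code into continuations, and two parametricity laws, to substitute into backward calls.

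This paper replaces those ten laws by one. The proof covers all of core Hakaru, including measures over measures, and the only analysis it uses is Tonelli's theorem and four changes of variable on the line. We count division by zero in the inversion of a product as an error, and we require measures in the environment to be s-finite in the sense of Section 3. The second requirement is vacuous for closed programs. Section 6 shows that the theorem fails if either convention is dropped.

## 2. The Idea of the Proof

Consider the model

    do {a ← uniform 1 2; x ← lebesgue; return (a·x, x)}.

The disintegrator puts both bindings on a heap and sets out to make a·x equal t. It evaluates a forward, emitting a random choice z. Then it emits a Jacobian and constrains x to equal t·z⁻¹. We call this last term the *target*. After tidying, the output is

    do {z ← uniform 1 2; factor z⁻¹; return (t·z⁻¹)}.

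Equation (1) says nothing about the output at any single t, so we keep the integral over t in view, along with the Jacobian. For each z in [1, 2] and each measurable F ≥ 0,

    ∫ z⁻¹ · F(t·z⁻¹, t) dt  =  ∫ F(x, z·x) dx.

When t carries the weight emitted so far, the target is distributed according to Lebesgue measure, and t is what the rest of the model would compute from it.

So *a target is a random choice made in advance*. The forward mode obtains a value by emitting a new choice, and the backward mode obtains one by using the target. In either mode, the remaining work can be described by a program K(y) that does not mention t. A call on a term m and a heap h then has the same meaning in both modes:

    do {h; y ← m; K(y)}.

This is our invariant. To state it precisely, we first fix the semantics.

## 3. Foundations

We need a class of measures that is closed under the constructs of the language and permits integrals to be exchanged. The construction in this section and Lemma 1 below are known in substance (Section 7). We include them to keep the proof self-contained.

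Types are

    α, β ::= 1 | ℝ | α × β | α + β | 𝕄 α.

For each type we define its *values*, and its *admissible* maps from any measurable space X to those values.

- The types 1 and ℝ have their usual values, and admissible means measurable.
- A map into pairs is admissible if both components are.
- A map into a disjoint union is admissible if X splits into two measurable parts on which the map is, respectively, inl and inr of an admissible map.
- An *integrand* on α is a function f from values to [0, ∞] such that f ∘ a is measurable for every admissible a. A family (μₓ) of functionals on integrands, indexed by x ∈ X, is admissible if it is a countable sum of families of the form

      μₓ(f) = ∫_{r : (x,r) ∈ D} w(x,r) · f(a(x,r)) ν(dr).              (2)

  Here ν is a σ-finite measure on a space Ω, the set D ⊆ X × Ω is measurable, w : D → [0, ∞) is measurable, and a : D → α is admissible. The values of 𝕄 α are the members of admissible families.

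By induction on types, constant maps are admissible, and admissible maps are closed under precomposition with measurable maps. By Tonelli's theorem, (2) is measurable in x.

If α does not contain 𝕄, integrands are just nonnegative measurable functions. The values of 𝕄 α are then the *s-finite* measures, that is, the countable sums of finite measures. At nested types, restricting functionals to measurable integrands sends our values into the measurable spaces used by Shan and Ramsey, so our equalities imply theirs.

## 4. Syntax and Semantics of Core Hakaru

**Syntax.** With r ranging over real literals, the bindings and terms are

    g       ::= x ← m | let inl x = e | let inr x = e | factor e
    e, m, M ::= x | r | −e | e⁻¹ | e + e | e·e | e ≤ e
              | () | (e, e) | fst e | snd e | inl e | inr e
              | do {g; M} | return e | fail | mplus m m
              | lebesgue | uniform r₁ r₂                    (r₁ < r₂)

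A comparison has type 1 + 1, with inl () for true. We write `let x = e` for `x ← return e`, and `observe e` for `let inl _ = e`. A *heap* h is a list of bindings, and do {h; M} nests them around M. Throughout, terms are well typed and well scoped, and bound or newly introduced variables are fresh.

**Semantics.** An environment ρ maps variables to values in the sense of Section 3. Arithmetic, pairs and injections have their usual meaning. A term of measure type acts on an integrand f as follows, with `let inr` symmetric to `let inl`:

    ⟦do {x ← m; M}⟧ρ f         = ⟦m⟧ρ (λa. ⟦M⟧ρ[x↦a] f)
    ⟦do {let inl x = e; M}⟧ρ f = ⟦M⟧ρ[x↦a] f  if ⟦e⟧ρ = inl a, else 0
    ⟦do {factor e; M}⟧ρ f      = max(⟦e⟧ρ, 0) · ⟦M⟧ρ f
    ⟦return e⟧ρ f              = f(⟦e⟧ρ)
    ⟦fail⟧ρ f                  = 0
    ⟦mplus m₁ m₂⟧ρ f           = ⟦m₁⟧ρ f + ⟦m₂⟧ρ f
    ⟦lebesgue⟧ρ f              = ∫ f(x) dx
    ⟦uniform r₁ r₂⟧ρ f         = (r₂ − r₁)⁻¹ · ∫_[r₁,r₂] f(x) dx

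Shan and Ramsey leave 0⁻¹ and negative weights unspecified. We set both to zero so that denotations are total, and we treat errors separately in Section 5.1.

We write ≡ for equality of denotations in the environment at hand. Unfolding the equations lets us flatten nested `do`s, substitute for `let`, simplify do {y ← m; return y} to m, and distribute a heap over `mplus` and `fail`. We use these steps freely.

**Lemma 1 (Exchange).** *If the environments ρₓ form an admissible family, then x ↦ ⟦e⟧ρₓ is well defined and admissible. Moreover, do {g₁; g₂; M} ≡ do {g₂; g₁; M} whenever neither binding mentions a variable bound by the other.*

*Proof.* The first claim is by induction on e, for all X at once. Variables, arithmetic, comparisons, pairs, projections and injections are immediate. For `lebesgue` and `uniform` take Ω = ℝ, and for `return` take a single point. The terms `fail` and `mplus` give an empty sum and a sum. A `factor` multiplies w. For a match, apply the induction hypothesis on the measurable part of X where the match succeeds.

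For do {z ← m; M}, the hypothesis for M shows that ⟦m⟧ρₓ is being applied to an integrand. Take a summand (2) of ⟦m⟧ρₓ, and apply the hypothesis for M to the family ρₓ[z ↦ a(x,r)], indexed by D. The result is a countable sum of iterated integrals. Tonelli's theorem turns each into the form (2) over a product Ω × Ω′.

For the second claim, fix the environment. Each binding acts as a countable sum of weighted σ-finite integrals that do not depend on the other binding. (A factor or a match integrates over at most one point.) By the first claim, the body is jointly measurable in the two variables of integration, so Tonelli's theorem exchanges them. ∎

## 5. Verifying the Disintegrator

### 5.1 Definition of the Disintegrator

An *outer* variable is t, a free variable of the input, or a variable bound by emitted code. Outer variables are not bound in the heap. An *atomic* term is an outer variable, or an arithmetic operation, comparison or projection applied to atomic terms and literals, at least one of them atomic. A *head normal form* v is an atomic term, a literal, (), a pair, an injection, or one of the six measure forms. In particular, a head normal form of type ℝ mentions no heap variable.

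The disintegrator may simplify the operations it builds, for instance by adding two literals or projecting from a pair. Simplification preserves denotations and introduces no variables, and arithmetic or comparison on head normal forms yields a head normal form. We leave 0⁻¹ unsimplified and count it as atomic.

We write the four original functions as two, using the notion of a *demand*. A demand d is one of the following.

- A *forward* demand is a continuation k, which takes a head normal form and a heap and produces code.
- A *backward* demand is a pair (τ, P). The target τ is a real term over outer variables, and P is a term of measure type.

With a forward demand, `run` and `val` are Shan and Ramsey's "perform" and "evaluate". With the demand (τ, P), they are "constrain outcome" and "constrain value", applied to τ and the continuation λh. do {h; P}. Every backward continuation they construct has this form: the initial one does, and the only operation on such continuations prefixes bindings to P.

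The equations follow, with the numbers of the original cases on the right.

    Either mode
    S1 run (return e) d h    = val e d h                          51, 70
    S2 run (do {g; m}) d h   = run m d [h; g]                     52, 71
    S3 run fail d h          = fail                               53, 72
    S4 run (mplus m₁ m₂) d h = mplus (run m₁ d h) (run m₂ d h)    54, 73
    S5 run e d h             = val e (λv. run v d) h              55, 74
         if e is not a head normal form
    S6 val (fst e) d h       = val e (λv. val (fst v) d) h        58, 76
         if e is not atomic; likewise snd                         59, 77
    S7 val x d [h₁; x ← m; h₂] = run m d′ h₁                      64, 83
    S8 val x d [h₁; let inl x = e; h₂]
           = val e (λv. outl v (λe′. val e′ d′)) h₁               65, 84
         likewise inr                                             66, 85

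    Forward mode
    F1 run m k h             = do {z ← m; k z h}                  67–69
         if m is atomic, lebesgue, or uniform r₁ r₂
    F2 val v k h             = k v h                              75
    F3 val (op e) k h        = val e (λv. k (op v)) h             78, 79
         for negation and reciprocal
    F4 val (e₁ op e₂) k h
           = val e₁ (λv₁. val e₂ (λv₂. k (v₁ op v₂))) h           80–82
         for +, · and ≤

    Backward mode
    B1 run lebesgue (τ,P) h  = do {h; P}                          49
    B2 run (uniform r₁ r₂) (τ,P) h
           = do {observe r₁ ≤ τ ≤ r₂; factor (r₂−r₁)⁻¹; h; P}     50
    B3 val (−e) (τ,P) h      = val e (−τ, P) h                    60
    B4 val (e⁻¹) (τ,P) h
           = do {factor (τ·τ)⁻¹; val e (τ⁻¹, P) h}                61
    B5 val (e₁ + e₂) (τ,P) h = val e₁ (λa. val e₂ (τ−a, P)) h     62
    B6 val (e₁·e₂) (τ,P) h   = val e₁ (λa. abs a (λb. λh′.
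               do {factor b⁻¹; val e₂ (τ·a⁻¹, P) h′})) h          63

Rules B5 and B6 may also be used with e₁ and e₂ interchanged, so a call can have several outputs. The remaining original cases (48, 56, 57) have no output. The double comparison in B2 abbreviates two observations.

In S7 and S8, the demand d′ restores the part of the heap that was set aside:

    d′ = λv. λh. k v [h; let x = v; h₂]        if d = k,
    d′ = (τ, do {let x = τ; h₂; P})            if d = (τ, P).

The auxiliary functions are given below, with u atomic. The original paper describes `abs` only by analogy with `outl`, and we spell it out as a sign test.

    outl (inl e) k h = k e h
    outl (inr e) k h = fail
    outl u k h       = do {let inl z = u; k z h}

    abs r k h = k |r| h
    abs u k h = mplus (do {let inl _ = 0 ≤ u; k u h})
                      (do {let inr _ = 0 ≤ u; k (−u) h})

To disintegrate m, the algorithm calls

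    run m (λv. val (fst v) (t, return (snd v))) [].                   (3)

**Errors.** In the instrumented semantics of Shan and Ramsey, a term either is an error or has its ordinary denotation. We therefore treat being an error as an extra property of a term in an environment, and ≡ always compares ordinary denotations. Errors propagate out of either branch of `mplus`, through `factor`, and through a successful match. The term do {x ← m; M} is an error if m is, or if M is an error for a set of x that is not m-null.

We need just one source of error: the factor emitted by B6 is an error where b is zero. Further sources, such as failed exchange assertions or other undefined arithmetic, only make the theorem's hypothesis harder to meet. So we ignore them, and we have erased the assertions.

### 5.2 Specification of the Disintegrator

Fix a real number t₀, at which we will test for errors. From now on, ρ gives values to the outer variables other than t. A term or heap is *t-free* if it does not mention t.

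A *weighting* is a list

    ω = [t ← lebesgue; factor w₁; …; factor wₙ],

where the wᵢ mention only outer variables. It records the Jacobians emitted so far. The joint measure described by a term N under this weighting is

    ⟨N⟩ = do {ω; p ← N; return (t, p)}.

For a call or other code-producing expression C and a t-free term J, we write

> **C ⇒ J at (ρ, ω)** if ⟨N⟩ ≡ J in ρ for every output N of C that is not an error in ρ[t ↦ t₀].

This relation passes through each kind of emitted code.

**Lemma 2 (Emission).** *The following hold at (ρ, ω).*

- *(a) fail ⇒ fail. If C₁ ⇒ J₁ and C₂ ⇒ J₂, then mplus C₁ C₂ ⇒ mplus J₁ J₂.*
- *(b) If C ⇒ J at (ρ, [ω; factor w]), then do {factor w; C} ⇒ J.*
- *(c) Let g be a t-free random choice or match over outer variables, binding z. If C ⇒ J at (ρ[z ↦ a], ω) for every a, then do {g; C} ⇒ do {g; J}.*

*Proof.* Part (a) is linearity and part (b) is flattening. In both, an error inside would make the whole an error. For (c), Lemma 1 moves g past ω, giving ⟨do {g; N}⟩ ≡ do {g; ⟨N⟩}. If do {g; N} is not an error at t₀, then for almost every value that g gives to z, neither is N. For those values ⟨N⟩ ≡ J. ∎

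Next we say which program a demand stands for. If a term K(y) or heap H(y) has a distinguished free variable y, then K(e) and H(e) denote substitution for y.

**Definition.** Let K(y) be a t-free term of type 𝕄(ℝ × β), over y and the variables of ρ and h. A demand d *represents* K at (ρ, ω, h) if the following holds at (ρ′, ω), for every extension ρ′ of ρ and every t-free heap H that binds at least the variables of h.

- If d = k, then for every t-free head normal form v,

      k v H  ⇒  do {H; K(v)}.                                          (4)

- If d = (τ, P), then, allowing H to mention y,

      ⟨do {H(τ); P}⟩  ≡  do {y ← lebesgue; H(y); K(y)}.                (5)

Equation (5) expresses the idea of Section 2: no heap can tell the target from a fresh Lebesgue choice. Because the definition quantifies over ρ′ and H, representation persists when ρ is extended or h is replaced by a heap binding at least the same variables.

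### 5.3 Correctness

**Lemma 3 (Invariant).** *Let m, e and h be t-free, and let d represent K at (ρ, ω, h). Then at (ρ, ω),*

    run m d h  ⇒  do {h; y ← m; K(y)},
    val e d h  ⇒  do {h; K(e)}.

By S1, the second line is the first with m = return e.

*Proof.* We use induction on recursion depth. At depth 0, `run` and `val` have no outputs. At depth n + 1, they are given by the equations, with the depth-n functions used everywhere on the right, including inside continuations. Every terminating computation occurs at some finite depth. So in checking an equation, we may assume the lemma for all calls written on its right-hand side.

**Monadic structure (S1–S4).** For S1 and S2, apply the induction hypothesis and unfold. For S3 and S4, use Lemma 2(a) as well.

**Supplying a value (F1, F2).** Rule F2 is (4). For F1, (4) and Lemma 2(c) give

    do {z ← m; k z h}  ⇒  do {z ← m; h; K(z)}.

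Since m mentions no heap variable, Lemma 1 moves z ← m after h.

**Using the target (B1, B2).** Let q(y) be the empty heap for B1, and [observe r₁ ≤ y ≤ r₂; factor (r₂−r₁)⁻¹] for B2. The output is do {q(τ); h; P}. Writing m for the primitive measure, (5) gives

    ⟨do {q(τ); h; P}⟩ ≡ do {y ← lebesgue; q(y); h; K(y)}
                      ≡ do {y ← m; h; K(y)}.

Again Lemma 1 moves y ← m after h.

**Evaluating a subterm (S5, S6, F3, F4).** Each right-hand side has the form val e′ k′ h. It suffices to find a term K′ that k′ represents and for which do {h; K′(e′)} is the required program. The table lists them.

| Rule | Continuation | Represents | By |
|---|---|---|---|
| S5 | λv. run v d | do {y′ ← y; K(y′)} | induction |
| S6 | λv. val (fst v) d | K(fst y) | induction |
| F3 | λv. k (op v) | K(op y) | (4) |
| F4, inner | λv₂. k (v₁ op v₂) | K(v₁ op y) | (4) |
| F4, outer | λv₁. val e₂ (λv₂. …) | K(y op e₂) | previous row, induction |

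**Variables (S7, S8).** The demand d′ represents

    K′(y) = do {let x = y; h₂; K(y)}

at (ρ, ω, h₁). Indeed, condition (4) for d′ and H is condition (4) for d and [H; let x = v; h₂]. Likewise, condition (5) for d′ and H(y) is condition (5) for d and [H(y); let x = y; h₂].

For S7, the induction hypothesis now gives

    run m d′ h₁  ⇒  do {h₁; y ← m; K′(y)}  ≡  do {h₁; x ← m; h₂; K(x)}.

For S8, we check that the continuation represents do {let inl z = y; K′(z)}. That is, we need

    outl v (λe′. val e′ d′) H  ⇒  do {H; let inl z = v; K′(z)}.

If v = inl e′, this is the induction hypothesis. If v = inr e′, both measures are zero. If v is atomic, apply the induction hypothesis and Lemma 2(c), then move the match after H by Lemma 1. By induction once more, the right-hand side of S8 is related by ⇒ to

    do {h₁; let inl z = e; K′(z)}  ≡  do {h₁; let inl x = e; h₂; K(x)}.

**Changing the target (B3–B6).** For every measurable F ≥ 0, we have

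    ∫ j(s) · F(ψ(s), s) ds  =  ∫ F(y, φ(y)) dy                        (6)

in each of the following cases, by the substitution s = φ(y). Here a is a constant, and in the second row we discard the null set {0}.

| Rule | φ(y) | ψ(s) | j(s) |
|---|---|---|---|
| B3 | −y | −s | 1 |
| B4 | y⁻¹ | s⁻¹ | (s·s)⁻¹ |
| B5 | a + y | s − a | 1 |
| B6, with a ≠ 0 | a·y | s·a⁻¹ | ∣a∣⁻¹ |

We claim:

> (∗) If (τ, P) represents K(y) under ω, then (ψ(τ), P) represents K(φ(y)) under [ω; factor j(τ)].

To see this, flatten the left-hand side of (5) for the new demand and weighting. Under the old weighting ω, it becomes

    ⟨do {factor j(τ); H(ψ(τ)); P}⟩
        ≡ do {s ← lebesgue; factor j(s); H(ψ(s)); K(s)}      by (5)
        ≡ do {y ← lebesgue; H(y); K(φ(y))}                   by (6).

This proves (∗). When j = 1, the extra factor can be omitted.

Rules B3 and B4 follow from (∗) and the induction hypothesis, with Lemma 2(b) for B4.

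In B5 and B6, the continuation receives a t-free head normal form a of type ℝ. It mentions neither t nor any heap variable, so in each environment ρ′ it is a constant, as (6) requires. For B5, (∗) and the induction hypothesis give

    val e₂ (τ−a, P) H  ⇒  do {H; K(a + e₂)}.

So the continuation represents K(y + e₂), and the induction hypothesis for e₁ finishes the case.

For B6, fix ρ′. Just one branch of `abs` is live, the same one for every t, and in it b denotes ∣a∣. If a is zero, every output is an error, so (4) holds vacuously. Otherwise (∗), the induction hypothesis and Lemma 2(b) give

    do {factor b⁻¹; val e₂ (τ·a⁻¹, P) H}  ⇒  do {H; K(a·e₂)}.

So the continuation represents K(y·e₂), and we finish as for B5. The interchanged versions of B5 and B6 follow because addition and multiplication commute. ∎

**Theorem (Correctness).** *Let m : 𝕄(ℝ × β) be a term of core Hakaru, let ρ give its free variables values in the sense of Section 3, and let M be an output of (3). Count a zero divisor in B6 as an error. If the right-hand side of (1) is not an error in ρ, then the two sides of (1) denote the same measure in ρ. This holds with or without the exchange assertions.*

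*Proof.* By hypothesis, M is not an error for almost every t. Choose one such value as t₀, and let ω = [t ← lebesgue].

For any extension of ρ, any t-free heap H and any t-free head normal form v, the demand (t, return (snd v)) represents return (y, snd v). Indeed, after unfolding, the two sides of (5) differ only by renaming t to y. Lemma 3 therefore gives

    val (fst v) (t, return (snd v)) H  ⇒  do {H; return (fst v, snd v)}
                                       ≡  do {H; return v}.

Thus the continuation in (3) represents return y. Applying Lemma 3 to (3) gives

    ⟨M⟩ ≡ do {y ← m; return y} ≡ m,

which is (1). ∎

## 6. Evaluation

The simplest earlier route to this theorem that we know is the original argument, with Staton's (2017) commutativity theorem used to justify its exchanges. That route removes the assertions but keeps the ten laws about the disintegrator. Lemma 3 is our only such law, and Lemmas 1 and 2 do not mention the disintegrator's functions. The savings come from three places.

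- **No associativity laws.** The context ⟨·⟩ stays outside every call. We never push it through the disintegrator into a continuation.
- **No parametricity laws.** The invariant already allows a compound target. A change of variable substitutes into the heap H(y), which is plain syntax, and never into a recursive call.
- **One specification for both modes.** Twenty of the original 38 cases form forward and backward pairs. They are checked together as S1–S8.

**Limitations.** Like the original theorem, ours concerns the core algorithm with Lebesgue base measure, and it does not promise an output. It also depends on two conventions, neither of which can be dropped.

First, consider

    do {a ← uniform 0 1; x ← uniform 0 1; return ((a + −a)·x, ())}.

The disintegrator produces an output using B6, and it exchanges only finite measures, so its assertions hold. But the input puts mass 1 on t = 0, whereas the right-hand side of (1) puts mass 0 there for any kernel M. The theorem can hold only if this output, which divides by zero, counts as an error.

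Second, let a free variable u denote counting measure on ℝ, which is not s-finite, and consider

    do {a ← u; x ← lebesgue; observe 0 ≤ x ≤ 0; return (a + x, ())}.

This term denotes the zero measure. One output is

    do {z ← u; let a = z; let x = t − z; observe 0 ≤ x ≤ 0; return ()},

which has mass 1 for every t, so (1) fails. The recorded assertions concern only the heaps [] and [let a = z], and both hold. The invalid exchange is between z and t, and no assertion records it.

## 7. Related Work

The language, the algorithm and the theorem are due to Shan and Ramsey (2017). So are the local steps that any reader of their proof will recognize in ours: moving bindings on and off the heap, exchanging integrals, and changing variables. Narayanan and Shan (2020) extend disintegration to a variety of base measures, and they prove their larger algorithm sound by equational reasoning from semantic specifications; see also Narayanan (2019). We do not treat that extension, and the counts in Section 6 refer to the 2017 proof.

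Staton (2017) showed that first-order probabilistic programs denote s-finite kernels and hence that independent bindings commute. Vákár and Ong (2018) develop the theory of those kernels. Describing a space by its admissible maps is the idea behind quasi-Borel spaces (Heunen et al. 2017), on which Ścibior et al. (2018) construct a commutative monad of measures. Section 3 and Lemma 1 adapt these ideas, and the dispensability of the assertions should be credited to that work.

Relating continuations to direct-style meanings goes back to Reynolds (1974). Danvy and Filinski (1992) reason about translation-time continuations that behave like terms with a hole. Quantifying over future environments is the usual device of Kripke logical relations, as in Filinski's (2001) treatment of normalization by evaluation. Condition (4) belongs to this tradition. Our contribution is condition (5), together with the weighting, which lets one such relation cover both modes.

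Saad (2026) constructs disintegrations for a richer language using geometric measure theory. That work derives a Bayes rule on program traces, whereas our subject is the correctness of a particular program transformation.

## 8. Discussion

Only two arguments in Lemma 3 belong to the backward mode alone. One uses the target at a primitive measure, and the other changes the target at an invertible operation. They show what an extension of the algorithm must supply. A new primitive distribution needs guards q(y) that express its density, and a new invertible operation needs a row in the table for (6). The rest of the proof is the correctness argument for a lazy evaluator, and it serves both modes at once.
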